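\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbH}{\mathbb H}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\bU}{\mathbf U}
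\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vs}{\mathbf s}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the Existence of Optimal Switching Controls\\ under General Random Lags and Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon optimal switching of production units that start after a random lag and may fail. The lags need not have intensities, and may depend on each other and on the environment. For upper semicontinuous rewards that are coercive in the number of switches, we prove that an optimal non-randomized control exists under two conditions. First, each positive failure time is totally inaccessible, even when the environment and the other on-cycles are known. Second, for each unit, either completing a start-up does not lower the terminal reward, or the lags have no positive conditional atoms within the horizon. When the on-cycles are independent, and identically distributed for each unit, these conditions characterize solvability for all data. Transitions with state-continuous, pathwise integrable intensities may be superimposed. The result therefore extends Perninge's existence theorem, which treats bounded Lipschitz intensities.
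\end{abstract}

\section{Introduction}

In an optimal switching problem an operator moves a system among finitely many modes, collects a revenue that depends on the current mode, and pays for each move. A classical application is the valuation of a mine that can be opened and closed~\cite{BS}. In the non-Markovian setting, optimal controls were constructed in~\cite{HJ} for two modes and in~\cite{DHP} for several modes, the latter by interconnected Snell envelopes. Signed switching costs and non-Brownian filtrations were treated in~\cite{Martyr}.

A real plant needs time to respond to a command. Most work on this subject takes the delay to be deterministic; see \cite{OS,BP,PS,PerDet} and, more recently, \cite{HH,BTW}. Exponential delays appear in~\cite{Lempa} for optimal stopping and in~\cite{CS,BHS} for impulse control, and multiple stopping with random refraction periods is studied in~\cite{CIJ}.

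The closest result to ours is due to Perninge~\cite{Per}. There the operator chooses a switching mode in $\{0,1\}^n$ for $n$ units, while the operation mode, which records whether each unit is failed, off or operating, follows with a random lag. Theorems 3.3 and 4.6 of~\cite{Per} give an optimal control when all random transitions have intensities that are bounded and Lipschitz in the activation times. The environment is Brownian, with an extension to quasi-left continuous filtrations indicated. The rewards are square integrable and Lipschitz in the time in operation, and the switching costs are continuous and non-negative. Bounded intensities exclude every lag that is certain to end within the horizon, such as a uniform lag on a short interval. They also exclude all discrete and singular lag laws.

Our purpose is to find out what existence really requires of lags and failures. We attach to each on-cycle of each unit a filtration whose clock runs only during that cycle. The lag and the failure time of the cycle are stopping times of this filtration, and transitions with intensities as in~\cite{Per} act in addition. The rewards are upper semicontinuous and coercive in the number of switches, and the intensities are continuous in the state and pathwise integrable (Assumption~\ref{ass:data}). The filtration of the environment is arbitrary. We prove two results.

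\begin{itemize}
\item \emph{Existence} (Theorem~\ref{thm:main}). Suppose that each failure time is totally inaccessible on $(0,T]$, even if everything outside its cycle is known in advance. If completing a start-up never lowers the terminal reward, then an optimal control exists with no further restriction on the joint law of the lags. The condition on the terminal reward can be dropped for every unit whose lags have no atoms in $(0,T]$, conditionally on everything outside their cycle.
\item \emph{Necessity} (Theorem~\ref{thm:sharp}). Suppose that the cycles are independent of each other and of the environment, and identically distributed for each unit. The problem is solvable for all data with such a terminal reward \emph{if and only if} the failure times are totally inaccessible on $(0,T]$. It is solvable for all data \emph{if and only if}, in addition, no lag has an atom in $(0,T]$.
\end{itemize}

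The proof in~\cite{Per} needs value processes that are continuous in the activation time $\nu$. This already fails for a deterministic lag $d$, where a pending start-up can be worth $\one_{\{\nu+d\le T\}}$. We argue by compactness instead. This gives an optimal control, but not the description by hitting times that is available under the assumptions of~\cite{Per}.

The scheme of randomizing, using weak compactness and returning to an extreme point comes from optimal stopping~\cite{BC,EMS}. It was carried over to two-parameter filtrations by Mazziotto and Millet~\cite{MM} and Dalang~\cite{Dalang}, and our description of the operator's information by several clocks is borrowed from bandit theory~\cite{Mandelbaum}. It is also classical that predictable jumps are the obstruction to optimal stopping~\cite{ElK}. The difficulty particular to our problem is that the reward is not semicontinuous in the intervention times. It jumps when an intervention overtakes a transition, the dates of the transitions move with the control, and the operator may well intervene exactly at these dates. We show that the reward becomes semicontinuous once a random open set of plans is removed, and that all controls avoid this set with uniformly high probability.

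Section~\ref{sec:prel} sets up the model. Section~\ref{sec:pure} reduces existence to a regularity property, which is verified in Section~\ref{sec:exist}. Section~\ref{sec:nec} contains the converse.

\section{Preliminaries}\label{sec:prel}

Fix a horizon $T\in(0,\infty)$ and a number of units $n\ge1$. Inequalities, products, minima and positive parts of vectors are taken componentwise, $\ve_i$ is the $i$th unit vector, and $0\cdot\infty=0$. The following sets are used.
\begin{itemize}
\item $\mcI:=\{0,1\}^n$ contains the switching modes and $\mcA:=\{-1,0,1\}^n$ the operation modes. The values $-1,0,1$ mean failed, off and operating.
\item The state space $\mcD$ consists of all $x=(\va,\vb,\nu,z)\in\mcA\times\mcI\times[0,T]^n\times[0,T]^n$ with $\va\le\vb$, $\nu\le T\vb$ and $z\le T\va^+$. Here $\nu$ lists the activation times and $z$ the times in operation.
\item $\Gamma:=\{1,\dots,n\}\times\{1,2,\dots\}$ is the set of \emph{cycles}. The cycle $(i,k)$ is the $k$th period during which unit $i$ is switched on.
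\item $\bU$ is the set of \emph{plans} $v=(t_j,\vb_j)_{j\ge1}$, where $t_1\le t_2\le\cdots$ lie in $[0,T]\cup\{\infty\}$, $\vb_j\in\mcI$, $\vb_0:=0$, and $\vb_j\ne\vb_{j-1}$ if and only if $t_j\le T$. We put $N(v):=\#\{j:t_j\le T\}$, and write $v^j$ for the plan that keeps only the first $j$ interventions of $v$.
\end{itemize}
With $\infty$ as an isolated point and the product topology, $\bU$ is compact and metrizable. The sets $\{N=m\}$, $m<\infty$, are open and closed, and $v\mapsto v^j$ is continuous.

An intervention \emph{opens} $\gamma=(i,k)$ if it is the $k$th one to raise coordinate $i$, and the next one that lowers this coordinate \emph{closes} $\gamma$. We write $o_\gamma(v)$ for the opening date, with $o_\gamma(v)=\infty$ if there is none. The \emph{length} $\ell_\gamma(v)$ of an opened cycle is its closing date minus $o_\gamma(v)$, or $T-o_\gamma(v)$ if it is never closed.

\medskip
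Let $(\Omega,\mcG,\Prob)$ be a complete probability space and $\mcE\subset\mcG$ a $\sigma$-algebra. All $\sigma$-algebras on $\Omega$ are completed, and all filtrations are right continuous. There are three sources of randomness.
\begin{itemize}
\item A filtration $\bbF=(\mcF_t)_{t\ge0}$ in $\mcE$, the environment.
\item For each $\gamma\in\Gamma$, a filtration $\bbH^\gamma=(\mcH^\gamma_s)_{s\ge0}$ in $\mcE$, indexed by the age of the cycle, with two $[0,\infty]$-valued stopping times: the \emph{lag} $L^\gamma$ and the \emph{failure time} $F^\gamma$. A start-up that fails is never completed, so we require $L^\gamma<F^\gamma$ on $\{L^\gamma<\infty\}$. For $s<0$ we let $\mcH^\gamma_s$ be trivial.
\item A Poisson process $\Pi=\{(S_l,\va_l)\}_l$ on $(0,T]\times\mcA$, independent of $\mcE$, with unit rate for each mark. We take its dates $S_l$ to be distinct and finite in number for every $\omega$. Its restriction to the dates in $[0,t]$ is denoted $\Pi_t$.
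\end{itemize}
No independence is assumed among $\bbF$ and the $\bbH^\gamma$.

\medskip
A finite plan $v$ produces a path $X_t(v)=(\alpha_t,\xi_t,\vartheta_t,\theta_t)\in\mcD$. It starts from $0$ and is changed by the following \emph{events}.
\begin{itemize}
\item Intervention $j$, dated $t_j$, replaces $(\alpha,\xi,\vartheta)$ by $(\alpha\wedge\vb_j,\ \vb_j,\ \vartheta\vb_j+t_j(\vb_j-\vb_{j-1})^+)$.
\item The \emph{start signal} of an opened cycle $\gamma=(i,k)$ is present if $L^\gamma\le\ell_\gamma$ and is dated $o_\gamma+L^\gamma$. It raises $\alpha^i$ to $1$ if $\alpha^i=0$, and does nothing otherwise.
\item The \emph{failure signal} of this cycle is present if $F^\gamma\le\ell_\gamma$ and is dated $o_\gamma+F^\gamma$. It sets $\alpha^i$ to $-1$.
\item The point $(S_l,\va_l)$ of $\Pi$ replaces $\alpha$ by $\va_l\wedge\xi$.
\end{itemize}
At a common date the point of $\Pi$ comes first, then the signals with positive delay, and then the interventions in the order of their indices. A signal with delay zero directly follows the intervention that opens its cycle. If $\alpha^i_t=1$, then $\theta^i_t$ is the time since the last event that changed $\alpha^i$ to $1$; otherwise $\theta^i_t=0$. The state $X_t(v)$ is the one reached after all events dated at most $t$.

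The \emph{data} are a running reward $\psi(t,x)$, a terminal reward $\Upsilon(x)$, cycle rewards $g_\gamma(s)$, switching costs $c_{\vb,\vb'}(t)$ and transition rates $\lambda_{\va'}(t,x)$, $\va'\in\mcA$. The cycle rewards can describe, for example, wear. For a finite plan we set
\begin{align}
R(v)&:=\int_0^T\psi(t,X_t(v))\,dt+\Upsilon(X_T(v))+\sum_{\gamma:\,o_\gamma(v)\le T}g_\gamma(\ell_\gamma(v))-\sum_{j=1}^{N(v)}c_{\vb_{j-1},\vb_j}(t_j),\label{eq:R}\\
Z_t(v)&:=\prod_{S_l\le t}\lambda_{\va_l}(S_l,X_{S_l-}(v))\;\exp\Big(\int_0^t\sum_{\va'\in\mcA}\big(1-\lambda_{\va'}(r,X_r(v))\big)dr\Big).\label{eq:Z}
\end{align}

\begin{ass}\label{ass:data}
The data are real valued and jointly measurable, with $\Omega$ carrying $\mcE$. The following holds for every $\omega$.
\begin{enumerate}[(i)]
\item The functions $\psi(t,\cdot)$, $\Upsilon$, $g_\gamma$ and $-c_{\vb,\vb'}$ are upper semicontinuous, and $\psi(t,x)\le\bar\psi(t)$ for some $\bar\psi\in L^1[0,T]$ that may depend on $\omega$.
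\item The rate $\lambda_{\va'}(t,x)$ is non-negative, continuous in $x=(\va,\vb,\nu,z)$, and zero unless $\va\ne\va'\le\vb$. The function $\bar\lambda(t):=\max_{\va',x}\lambda_{\va'}(t,x)$ belongs to $L^1[0,T]$.
\item We have $R(v)\le\bar R-\epsilon N(v)$ for all finite plans, where $\bar R$ and $\epsilon>0$ are $\mcE$-measurable random variables and $\E|\bar R|<\infty$.
\end{enumerate}
\end{ass}

\begin{rem}\label{rem:loop}
The usual no-free-loop condition gives (iii), also for signed costs. Suppose that every loop of switches made at non-decreasing dates costs at least a constant $\epsilon_0>0$, and put $m=2^n$. Erasing loops in chronological order splits a plan into loops of at most $m$ switches and a remainder of fewer than $m$ switches. Its cost is therefore at least $\epsilon_0(N/m-1)-m\bar c$, where $\bar c$ bounds the negative parts of the costs. If $g_\gamma=0$, then (iii) holds as soon as $\bar c$, $\int_0^T\bar\psi\,dt$ and $\Upsilon$ have integrable upper bounds.
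\end{rem}

What the operator knows depends on how long each cycle has run. For $t_j\le T$, let $\kappa^j(v)$ be the vector of clock readings at intervention $j$. It is indexed by $\{0\}\cup\Gamma$, with $\kappa^j_0(v):=t_j$ and
\[
\kappa^j_\gamma(v):=\begin{cases}\ell_\gamma(v^{j-1})\wedge(t_j-o_\gamma(v))&\text{if $v^{j-1}$ opens $\gamma$,}\\-1&\text{otherwise.}\end{cases}
\]
For $\vs=(s_0,(s_\gamma)_\gamma)\in[0,\infty)\times[-1,\infty)^\Gamma$ put
\[
\mcG_\vs:=\bigcap_{\delta>0}\Big(\mcF_{s_0+\delta}\vee\sigma(\Pi_{s_0+\delta})\vee\bigvee_{\gamma\in\Gamma}\mcH^\gamma_{s_\gamma+\delta}\Big),\qquad
C^j_\vs:=\{v\in\bU:t_j\le T,\ \kappa^j(v)\le\vs\}.
\]
Clocks do not run backwards, and hence
\begin{equation}\label{eq:mono}
C^{j+1}_\vs\subset C^j_\vs,\qquad\text{and}\qquad v\in C^j_\vs,\ \ w^{j-1}=v^{j-1},\ \ t_j(w)\le t_j(v)\ \Longrightarrow\ w\in C^j_\vs.
\end{equation}
A \emph{control} is a random plan $u=(\tau_j,\beta_j)_{j\ge1}$ such that
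\begin{equation}\label{eq:adm}
\{u\in C^j_\vs,\ u^j\in B\}\in\mcG_\vs\qquad\text{for all $j$, all $\vs$ and all Borel sets $B\subset\bU$}.
\end{equation}
The set of controls is denoted $\mcU$. Condition \eqref{eq:adm} says that $\kappa^j(u)$ is a stopping point of $(\mcG_\vs)$ at which the first $j$ interventions are known. Thus a cycle is observed only after it has been opened, and only up to the age at which it is closed. If all $\bbH^\gamma$ are trivial, \eqref{eq:adm} is the familiar requirement that $\tau_j$ be a stopping time at which $\beta_j$ is known.

Put $Z(v):=Z_T(v)$ for finite plans and $Z(v):=0$ for infinite plans, and let $\mcU^f:=\{u\in\mcU:\E[Z(u)]=1\}$. These are the controls that do not explode; by Lemma~\ref{lem:Z} they include all controls with a bounded number of interventions. For $u\in\mcU^f$ the controlled law is $\Prob^u:=Z(u)\cdot\Prob$. This is the standard reference measure construction~\cite[Ch.~VI]{Bremaud} of a system in which $\Pi$ moves the operation mode to $\va'$ at rate $\lambda_{\va'}(t,X_{t-})$. We define
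\[
J(u):=\E[Z(u)R(u)]\in[-\infty,\infty)\quad\text{for }u\in\mcU^f,\qquad J(u):=-\infty\quad\text{for }u\in\mcU\setminus\mcU^f.
\]

\noindent\textbf{Problem 1.} Determine a control at which $J$ attains its supremum over $\mcU$.

\medskip
Let $\mcG^{-\gamma}$ be generated by $\bbF$, $\Pi$ and all $\bbH^{\gamma'}$ with $\gamma'\ne\gamma$. We need the enlarged filtrations $\tilde\bbH^\gamma$ and $\tilde\bbF$ given by
\[
\tilde\mcH^\gamma_s:=\bigcap_{\delta>0}\big(\mcG^{-\gamma}\vee\mcH^\gamma_{s+\delta}\big),\qquad \tilde\mcF_t:=\bigcap_{\delta>0}\big(\mcE\vee\sigma(\Pi_{t+\delta})\big).
\]
A stopping time $F$ is \emph{totally inaccessible on $(0,T]$} if $\Prob(0<F=\sigma\le T)=0$ for every predictable time $\sigma$. Equivalently, the compensator of $s\mapsto\one_{\{0<F\le s\wedge T\}}$ is continuous; see \cite[Ch.~III]{Protter}. We call $\Upsilon$ \emph{monotone in unit $i$} if, for every $\omega$,
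\[
\Upsilon(\va+\ve_i,\vb,\nu,z)\ge\Upsilon(\va,\vb,\nu,z)\qquad\text{whenever $(\va,\vb,\nu,z)\in\mcD$, $a_i=0$ and $b_i=1$.}
\]
Our conditions on failures and lags are the following.
\begin{enumerate}
\item[\textbf{(F)}] Each $F^\gamma$ is totally inaccessible on $(0,T]$ in the filtration $\tilde\bbH^\gamma$.
\item[\textbf{(L)}] For each $i$, either $\Upsilon$ is monotone in unit $i$, or for every cycle $\gamma$ of unit $i$ the conditional law of $L^\gamma$ given $\mcG^{-\gamma}$ a.s.\ has no atom in $(0,T]$.
\end{enumerate}

\begin{example}\label{ex:models}
(a) Take $\bbH^\gamma$ trivial, $L^\gamma=F^\gamma=\infty$ and $g_\gamma=0$. This is the problem of~\cite{Per}. There the dynamics are realized by a family of Markov chains, one for each initial condition; here the same rates are realized by a change of measure, and the operator sees $\bbF$ and the transitions that actually occur. Conditions (F) and (L) are void, and Assumption 2.1 of~\cite{Per} implies our Assumption~\ref{ass:data} by Remark~\ref{rem:loop}. In this case we also allow unbounded rates, repairs, and rates that depend on the time in operation.

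(b) Take $F^\gamma=\infty$, so that failures occur only through $\lambda$, and let $\Upsilon$ be monotone in every unit. Then (F) and (L) hold for any lags and any $\bbH^\gamma$. For instance, the lags may be drawn from an unknown discrete law that the operator learns, or may be hitting times of a monitored temperature.
\end{example}

Two lemmas will be used repeatedly.

\begin{lem}\label{lem:info}
Let $\rho^j_\gamma(v):=\kappa^j_\gamma(v)$ if $t_j\le T$ and $\kappa^j_\gamma(v)\ge0$, and $\rho^j_\gamma(v):=\infty$ otherwise. For every $u\in\mcU$:
\begin{enumerate}[(a)]
\item $\{\tau_j\le t,\ u^j\in B\}\in\tilde\mcF_t$ for all $t\ge0$ and all Borel sets $B$;
\item $\rho^j_\gamma(u)$ is an $\tilde\bbH^\gamma$-stopping time;
\item $o_\gamma(u)$ is $\mcG^{-\gamma}$-measurable.
\end{enumerate}
\end{lem}

\begin{proof}
No clock reading exceeds $T$. We apply \eqref{eq:adm} with all coordinates of $\vs$ but one equal to $T$. With $s_0=t$ we have $\mcG_\vs\subset\tilde\mcF_t$, which gives (a). With $s_\gamma=s\ge0$ we have $\mcG_\vs\subset\tilde\mcH^\gamma_s$, and the choice $B=\{\rho^j_\gamma<\infty\}$ gives (b). With $s_\gamma=-1$ we have $\mcG_\vs\subset\mcG^{-\gamma}$, and $C^j_\vs$ contains every plan whose $j$th intervention opens $\gamma$. So the event that intervention $j$ opens $\gamma$ by time $t$ lies in $\mcG^{-\gamma}$. A union over $j$ gives (c).
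\end{proof}

Let $\zeta_j(v):=Z_{t_j}(v^j)$ if $t_j\le T$, and $\zeta_j(v):=0$ otherwise. On all of $\bU$ we define the \emph{loss}
\begin{equation}\label{eq:loss}
\Phi(v):=\sum_{m=0}^\infty\one_{\{N(v)=m\}}Z(v)\big(\bar R-\epsilon m-R(v)\big)+\epsilon\sum_{j=1}^\infty\zeta_j(v).
\end{equation}
It is $\mcG\otimes\mcB(\bU)$-measurable, and each of its terms is non-negative.

\begin{lem}\label{lem:Z}
Let Assumption~\ref{ass:data} hold and let $u\in\mcU$. For each $k$ the process $(Z_t(u^k))_{t\le T}$ is an $\tilde\bbF$-martingale. If $u\in\mcU^f$, then $\Prob^u=\Prob$ on $\mcE$. In all cases
\begin{equation}\label{eq:JPhi}
\E[\Phi(u)]=\E[\bar R]-J(u).
\end{equation}
\end{lem}

\begin{proof}
The process $\Pi$ is Poisson in $\tilde\bbF$. By Lemma~\ref{lem:info}(a), $X(u^k)$ is $\tilde\bbF$-adapted, and since $\mcE\subset\tilde\mcF_0$ the rates $\lambda_{\va'}(t,X_{t-}(u^k))$ are predictable. They are pathwise integrable, so \eqref{eq:Z} is a local martingale \cite[Ch.~VI]{Bremaud}. It is dominated by $\bar Z:=e^{3^nT}\prod_l(1+\bar\lambda(S_l))$, and
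\[
\E[\bar Z\,|\,\mcE]=\exp\Big(3^nT+3^n\int_0^T\bar\lambda(t)\,dt\Big)<\infty.
\]
It is thus a martingale on each of the $\tilde\mcF_0$-sets $\{\int_0^T\bar\lambda\,dt\le M\}$, and monotone convergence proves the first claim.

On $\{N(u)<j\}$ we have $u=u^{j-1}$. On the complement $\{\tau_j\le T\}$ the paths of $u^{j-1}$ and $u^j$ agree before $\tau_j$, so $Z_{\tau_j}(u^{j-1})=\zeta_j(u)$. Optional sampling gives
\[
\E\big[Z(u)\one_{\{N(u)<j\}}\,\big|\,\mcE\big]=1-p_j,\qquad p_j:=\E[\zeta_j(u)\,|\,\mcE].
\]
Hence $p_j$ decreases to a limit $p_\infty\ge0$, and $\E[Z(u)\,|\,\mcE]=1-p_\infty$. If $u\notin\mcU^f$, then $\Prob(p_\infty>0)>0$, so $\E[\epsilon\sum_jp_j]=\infty$ and both sides of \eqref{eq:JPhi} are infinite. If $u\in\mcU^f$, then $p_\infty=0$. This shows that $\Prob^u=\Prob$ on $\mcE$ and that $p_j=\E[Z(u)\one_{\{N(u)\ge j\}}\,|\,\mcE]$. Consequently $\E[\epsilon\sum_j\zeta_j(u)]=\E[Z(u)\epsilon N(u)]$, and
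$\E[\Phi(u)]=\E[Z(u)(\bar R-R(u))]=\E[\bar R]-J(u)$.
\end{proof}

\subsection{Young measures}

Let $\mcY$ be the set of probability kernels $Q(\omega,dv)$ from $(\Omega,\mcG)$ to $\bU$, identified when a.s.\ equal. For measurable $\Psi$ on $\Omega\times\bU$ we write $I_\Psi(Q):=\E\big[\int\Psi(\cdot,v)\,Q(\cdot,dv)\big]$ whenever this is defined. We give $\mcY$ the topology generated by the maps $I_{Y\phi}$ with $Y\in L^1(\Prob)$ and $\phi\in C(\bU)$. The following facts hold for any compact metric space in place of $\bU$; see~\cite{Valadier}.

\begin{thm}\label{thm:young}
The set $\mcY$ is a compact convex subset of a locally convex Hausdorff space. If $\Psi:\Omega\times\bU\to[0,\infty]$ is $\mcG\otimes\mcB(\bU)$-measurable and lower semicontinuous in $v$, then $I_\Psi$ is lower semicontinuous on $\mcY$.
\end{thm}

\section{A purification theorem}\label{sec:pure}

In this section we isolate a property of the loss that guarantees a minimizer in $\mcU$. That the loss \eqref{eq:loss} has this property is proved in Section~\ref{sec:exist}.

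\begin{defn}\label{def:reg}
For $O\in\mcG\otimes\mcB(\bU)$, with sections $O_\omega\subset\bU$, put
\[
\operatorname{cap}(O):=\sup_{u\in\mcU}\Prob\big(\{\omega:u(\omega)\in O_\omega\}\big).
\]
A measurable map $\Psi:\Omega\times\bU\to[0,\infty]$ is \emph{regular} if for every $\eta>0$ there is such a set $O$, with open sections and $\operatorname{cap}(O)\le\eta$, for which the restriction of $\Psi(\omega,\cdot)$ to $\bU\setminus O_\omega$ is lower semicontinuous for every $\omega$.
\end{defn}

Let $\mcR$ be the set of \emph{randomized controls}, that is, of all $Q\in\mcY$ such that
\begin{equation}\label{eq:rand}
Q^j_\vs(\omega,B):=Q\big(\omega,\{v\in C^j_\vs:v^j\in B\}\big)\quad\text{is $\mcG_\vs$-measurable in $\omega$}
\end{equation}
for all $j$, $\vs$ and Borel sets $B$. A random plan $u$ is a control exactly when its Dirac kernel $\delta_u$ belongs to $\mcR$.

\begin{lem}\label{lem:compact}
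The set $\mcR$ is non-empty, convex and compact.
\end{lem}

\begin{proof}
The plan without interventions is a control, and convexity is clear. We show that $\mcR$ is closed. For $\delta>0$ put
\[
\chi_\delta(v):=\one_{\{t_j\le T\}}\Big(1-\delta^{-1}\max_{\gamma\in\{0\}\cup\Gamma}\big(\kappa^j_\gamma(v)-s_\gamma\big)^+\Big)^+.
\]
Cycles $(i,k)$ with $k\ge j$ do not contribute to the maximum, so $\chi_\delta$ is a continuous function of $v^j$. It vanishes outside $C^j_{\vs+\delta}$, where $\delta$ is added to every coordinate, and it decreases to $\one_{C^j_\vs}$ as $\delta\downarrow0$.

We claim that $Q\in\mcR$ if and only if $\int\phi(v^j)\chi_\delta(v)\,Q(\cdot,dv)$ is $\mcG_{\vs+\delta}$-measurable for all $j,\vs,\delta$ and $\phi\in C(\bU)$. Necessity follows from \eqref{eq:rand} at $\vs+\delta$. For sufficiency, let $\delta\downarrow0$, use $\bigcap_\delta\mcG_{\vs+\delta}=\mcG_\vs$, and pass from continuous $\phi$ to indicators by the monotone class theorem.

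A bounded variable $W$ is $\mcG_{\vs+\delta}$-measurable if and only if $\E[W(Y-\E[Y|\mcG_{\vs+\delta}])]=0$ for all $Y\in L^1(\Prob)$. Each of the conditions in the claim therefore defines a closed subset of $\mcY$.
\end{proof}

\begin{lem}\label{lem:extreme}
Every extreme point of $\mcR$ equals $\delta_u$ for some $u\in\mcU$.
\end{lem}

\begin{proof}
Let $Q$ be extreme. We prove by induction on $j$ that, for almost every $\omega$, the map $v\mapsto v^j$ is $Q(\omega,\cdot)$-a.s.\ constant. This is trivial for $j=0$. Assume it for $j-1$; after changing $Q$ on a null set it holds for all $\omega$.

Fix a total order on $\mcI$. Write $w\prec v$ if $w^{j-1}=v^{j-1}$ and the $j$th pair of $w$ is lexicographically smaller than that of $v$, with dates compared first. Put
\[
h(v,w):=2\cdot\one_{\{w\prec v\}}+\one_{\{w^j=v^j\}},\qquad H(\omega,v):=\int h(v,w)\,Q(\omega,dw)-1.
\]
Then $|H|\le1$, and $H$ depends on $v$ only through $v^j$. By the induction hypothesis, $h(v,w)+h(w,v)=2$ for $Q(\omega,\cdot)^{\otimes2}$-almost all pairs. Hence
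\begin{equation}\label{eq:H0}
\int H(\omega,v)\,Q(\omega,dv)=0,
\end{equation}
and $Q^\pm:=(1\pm H)Q$ are probability kernels with average $Q$.

To see that $Q^\pm\in\mcR$, we must show that
\[
W:=\int_{C^l_\vs}\one_B(v^l)H(\cdot,v)\,Q(\cdot,dv)
\]
is $\mcG_\vs$-measurable for all $l,\vs,B$. If $l<j$, then $\one_{C^l_\vs}(v)\one_B(v^l)$ is $Q(\omega,\cdot)$-a.s.\ constant, and $W=0$ by \eqref{eq:H0}. Let $l\ge j$ and $v\in C^l_\vs$. By \eqref{eq:mono}, every $w$ with $h(v,w)\ne0$ lies in $C^j_\vs$. Therefore
\[
H(\omega,v)=H_\vs(\omega,v):=\int h(v,w)\,Q^j_\vs(\omega,dw)-1.
\]
By \eqref{eq:rand}, $H_\vs$ is $\mcG_\vs\otimes\mcB(\bU)$-measurable. Thus $W=\int_BH_\vs(\cdot,v)\,Q^l_\vs(\cdot,dv)$ is $\mcG_\vs$-measurable.

Extremality now gives $H(\omega,\cdot)=0$, $Q(\omega,\cdot)$-a.s., for almost every $\omega$. Fix such an $\omega$. Let $D$ be the set of plans whose $j$th pair is lexicographically at most a given $(t,\vb)$, and let $q:=Q(\omega,D)$. The integral of $h$ over $D\times D$ is $q^2$, and $h=0$ on $D\times D^c$. Hence $0=\int_DH\,dQ=q^2-q$. As $q\in\{0,1\}$ for every $(t,\vb)$, first $t_j$ and then $\vb_j$ is a.s.\ constant. This completes the induction.

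It follows that $Q=\delta_u$ for a random plan $u$, and \eqref{eq:rand} becomes \eqref{eq:adm}.
\end{proof}

\begin{thm}\label{thm:pure}
If $\Psi$ is regular, then there is a $u^*\in\mcU$ with
$\E[\Psi(u^*)]=\inf_{Q\in\mcR}I_\Psi(Q)=\inf_{u\in\mcU}\E[\Psi(u)]$.
\end{thm}

\begin{proof}
\textbf{Step 1.} Let $\eta$ and $O$ be as in Definition~\ref{def:reg}. By Theorem~\ref{thm:young}, the set $\{Q\in\mcR:I_{\one_O}(Q)\le\eta\}$ is closed and convex. By Lemma~\ref{lem:extreme} it contains all extreme points of $\mcR$, so by the Krein--Milman theorem it equals $\mcR$.

\textbf{Step 2.} For $k\ge1$, let $\Psi'$ equal $\Psi\wedge k$ outside $O$ and $k$ on $O$. For $r<k$ we have $\{\Psi'(\omega,\cdot)\le r\}=\{v\notin O_\omega:\Psi(\omega,v)\le r\}$, which is closed. Thus $\Psi'$ is lower semicontinuous in $v$, and $I_{\Psi'}$ is lower semicontinuous. By Step 1, $0\le I_{\Psi'}-I_{\Psi\wedge k}\le k\eta$ on $\mcR$. Since $\eta$ is arbitrary, $I_{\Psi\wedge k}$ is a uniform limit on $\mcR$ of lower semicontinuous functions. Hence $I_\Psi=\sup_kI_{\Psi\wedge k}$ is lower semicontinuous on $\mcR$.

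\textbf{Step 3.} Since $I_\Psi$ is also affine, its minimizers form a non-empty compact face of $\mcR$. This face has an extreme point, which is extreme in $\mcR$. Lemma~\ref{lem:extreme} provides $u^*$.
\end{proof}

\section{Existence}\label{sec:exist}

Throughout this section Assumption~\ref{ass:data}, (F) and (L) are in force. We remove the plans in which an event narrowly precedes a point of $\Pi$, or in which a cycle ends narrowly before a harmful signal. For $\delta>0$ consider the following countably many subsets of $\Omega\times\bU$:
\begin{align*}
O^1_{j,V}(\delta)&:=\{t_j+V<S_l<t_j+V+\delta\text{ for some }l\},\\
O^2_{j,\gamma}(\delta)&:=\{\rho^j_\gamma<F^\gamma<\rho^j_\gamma+\delta,\ F^\gamma\le T\},\\
O^3_{\gamma,V}(\delta)&:=\{T<o_\gamma+V<T+\delta,\ V\le T\}.
\end{align*}
In $O^1$ the variable $V$ is $0$ or any one of the $L^\gamma$ and $F^\gamma$. In $O^3$ we take $V=F^\gamma$, and also $V=L^\gamma$ if $\Upsilon$ is not monotone in the unit of $\gamma$.

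These sets are measurable. Their sections are open, because $t_j$ and $\rho^j_\gamma$ are continuous and $o_\gamma$ is continuous on the open set $\{o_\gamma\le T\}$. The exclusions are one-sided: reacting at the very date of a transition is not ruled out.

\begin{prop}\label{prop:small}
For each of the above sets, the capacity tends to $0$ as $\delta\downarrow0$.
\end{prop}

\begin{proof}
Let $u\in\mcU$. Since $V\ge0$ is $\tilde\mcF_0$-measurable, Lemma~\ref{lem:info}(a) shows that $\tau_j+V$ is an $\tilde\bbF$-stopping time. The expected number of points of $\Pi$ in the next $\delta$ units of time is at most $3^n\delta$. Hence $\operatorname{cap}(O^1_{j,V}(\delta))\le3^n\delta$.

Let $A$ be the $\tilde\bbH^\gamma$-compensator of $\one_{\{0<F^\gamma\le s\wedge T\}}$. By (F) it is continuous. It is constant after $T$, and $\E[A_T]\le1$. Every $\tilde\bbH^\gamma$-stopping time $\rho$ satisfies
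\begin{equation}\label{eq:mod}
\Prob(\rho<F^\gamma\le\rho+\delta,\ F^\gamma\le T)=\E[A_{\rho+\delta}-A_\rho]\le\E\Big[\sup_{s\le T}(A_{s+\delta}-A_s)\Big].
\end{equation}
The right side does not depend on $\rho$, and it tends to $0$ by uniform continuity and dominated convergence. By Lemma~\ref{lem:info}(b) we may take $\rho=\rho^j_\gamma(u)$, which settles $O^2$. By Lemma~\ref{lem:info}(c) we may take $\rho=T-o_\gamma(u)$ on $\{o_\gamma(u)\le T\}$ and $\rho=\infty$ elsewhere, which settles $O^3$ with $V=F^\gamma$.

For $O^3$ with $V=L^\gamma$, let $A_s$ be a regular version of $\Prob(0<L^\gamma\le s\wedge T\,|\,\mcG^{-\gamma})$. It is continuous by (L). The last choice of $\rho$ is $\mcG^{-\gamma}$-measurable, so \eqref{eq:mod} holds for it with $L^\gamma$ in place of $F^\gamma$.
\end{proof}

Given $\eta>0$, choose a separate $\delta>0$ for each of the sets so that the capacities have sum at most $\eta$, and let $O$ be their union. Then $O$ has open sections and $\operatorname{cap}(O)\le\eta$.

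\begin{prop}\label{prop:cont}
Fix $\omega$, and let $v_k\to v$ in $\bU\setminus O_\omega$ with $N(v)=m<\infty$. Then
\[
Z(v_k)\to Z(v),\qquad \zeta_m(v_k)\to\zeta_m(v)\ \ (\text{if }m\ge1),\qquad\limsup_kR(v_k)\le R(v).
\]
\end{prop}

\begin{proof}
It suffices to prove the assertions along a subsequence of an arbitrary subsequence. We may assume that each $v_k$ has $m$ interventions and the same modes as $v$. The same cycles are then opened and closed by the same indices, and their opening dates and lengths converge.

\textbf{Step 1.} We identify the comparisons that are stable. If $y_k\to y$ and no $y_k$ lies in $(S-\delta,S)$, then for large $k$ we have $y_k<S$ if and only if $y<S$. Recall also that $\ell_\gamma=\rho^q_\gamma$ if intervention $q$ closes $\gamma$, and that a signal with delay greater than $T$ is never present. The definitions of $O^1$, $O^2$ and $O^3$ thus give the following for large $k$.
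\begin{enumerate}[(a)]
\item Each of the dates $t_j$, $o_\gamma+L^\gamma$ and $o_\gamma+F^\gamma$ is strictly before $S_l$ under $v_k$ if and only if it is so under $v$.
\item The same failure signals are present under $v_k$ and under $v$.
\item If $\gamma$ is never closed and $\Upsilon$ is not monotone in its unit, then its start signal is present under $v_k$ if and only if it is present under $v$.
\end{enumerate}

\textbf{Step 2.} We deal with the remaining start signals. Along a subsequence, the set of start signals present under $v_k$ does not depend on $k$. All of these are present under $v$, since $L^\gamma\le\ell_\gamma$ is a closed condition. Call a start signal \emph{marginal} if it is present under $v$ but not under the $v_k$. Such a signal has $L^\gamma=\ell_\gamma(v)$. Let $\hat X$ be the path generated by $v$ when the marginal signals are left out.

Consider a marginal signal of a cycle $\gamma$ of unit $i$. The failure signal of $\gamma$ is absent, because $F^\gamma>L^\gamma$, and a point of $\Pi$ with the same date comes before the start signal. If $\gamma$ is closed, the next event that can affect unit $i$ is therefore the closing intervention, at the same date. After it, the state of the unit is the same with or without the signal. If $\gamma$ is never closed, the signal is dated $T$ and is the last event that can affect unit $i$. At most it raises $\alpha^i_T$ from $0$ to $1$, leaving $\theta^i_T=0$, and $\Upsilon$ is monotone in unit $i$ by (c). Thus
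\begin{equation}\label{eq:hat}
\hat X_t=X_t(v)\quad\text{for }t<T,\qquad\Upsilon(\hat X_T)\le\Upsilon(X_T(v)).
\end{equation}

\textbf{Step 3.} We show that the paths converge to $\hat X$. Fix a unit $i$. List, in order of execution, the points of $\Pi$, the interventions that change coordinate $i$, and the signals of the unit that are present. No other event affects this unit.

For large $k$ the lists behind $X(v_k)$ and $\hat X$ have the same members, by (b) and Step 2. They also have the same order. Indeed, the interventions are ordered by index, the signals of a cycle lie between its opening and its closing with the start before the failure, and (a) fixes the positions of the points of $\Pi$.

After any given member of the list, $(\alpha^i,\xi^i)$ is determined by the list alone. Moreover, $\vartheta^i$ is either $0$ or the date of a member, and $\theta^i_t$ is either $0$ or $t$ minus the date of a member. The list determines which case occurs and which member is meant. Since the dates converge, $X_t(v_k)\to\hat X_t$ for every $t$ that is not the date of an event of $v$. The same holds at $t=T$, when the whole list has been executed. By (a), we also have $X_{S_l-}(v_k)\to\hat X_{S_l-}$ for each $l$.

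\textbf{Step 4.} By \eqref{eq:hat}, Step 3 and Assumption~\ref{ass:data}(ii), each factor $\lambda_{\va_l}(S_l,X_{S_l-}(v_k))$ in \eqref{eq:Z} converges to the corresponding factor for $v$. The integrand in \eqref{eq:Z} converges in $L^1[0,T]$ by dominated convergence. By (a), the set $\{l:S_l\le t_m\}$ is eventually the same for $v_k$ and $v$. This proves the first two assertions.

The third follows from Assumption~\ref{ass:data}(i). For the running reward, apply Fatou's lemma to $\bar\psi-\psi$. For the terminal reward, $\limsup_k\Upsilon(X_T(v_k))\le\Upsilon(\hat X_T)\le\Upsilon(X_T(v))$. The remaining terms of \eqref{eq:R} are upper semicontinuous functions of convergent lengths and dates.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:data} and conditions {\rm(F)} and {\rm(L)}, there is a $u^*\in\mcU^f$ with $J(u^*)=\sup_{u\in\mcU}J(u)$.
\end{thm}

\begin{proof}
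Fix $\eta>0$ and let $O$ be as above. We show that every term of \eqref{eq:loss} is lower semicontinuous on $\bU\setminus O_\omega$.

The $m$th term of the first sum vanishes outside the open and closed set $\{N=m\}$. On $\{N=m\}\setminus O_\omega$ it is, by Proposition~\ref{prop:cont}, the product of a non-negative continuous function and a non-negative lower semicontinuous function. Such a product is lower semicontinuous.

Truncating a plan either leaves each of $t_l$, $\rho^l_\gamma$ and $o_\gamma$ unchanged or makes it infinite. So $v\mapsto v^j$ maps $\bU\setminus O_\omega$ continuously into itself. Since $\zeta_j(v)=\zeta_j(v^j)$, Proposition~\ref{prop:cont} shows that $\zeta_j$ is continuous on $\bU\setminus O_\omega$.

A series of non-negative lower semicontinuous functions is lower semicontinuous, so $\Phi$ is regular. By Theorem~\ref{thm:pure} and \eqref{eq:JPhi}, $J$ has a maximizer $u^*\in\mcU$. If $J(u^*)>-\infty$, then $u^*\in\mcU^f$. Otherwise the control without interventions is also optimal.
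\end{proof}

\section{Necessity of the conditions}\label{sec:nec}

We speak of the \emph{renewal case} when $\bbF$ and the $\bbH^\gamma$ are mutually independent and, for each $i$, the triples $(\bbH^{(i,k)},L^{(i,k)},F^{(i,k)})$, $k\ge1$, are copies of the first one. We denote that triple by $(\bbH^i,L^i,F^i)$.

\begin{thm}\label{thm:sharp}
In the renewal case the following equivalences hold.
\begin{enumerate}[(i)]
\item Problem 1 has a solution for all data that satisfy Assumption~\ref{ass:data} and have $\Upsilon$ monotone in every unit if and only if each $F^i$ is totally inaccessible on $(0,T]$ in $\bbH^i$.
\item Problem 1 has a solution for all data that satisfy Assumption~\ref{ass:data} if and only if each $F^i$ is totally inaccessible on $(0,T]$ in $\bbH^i$ and no $L^i$ has an atom in $(0,T]$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1.} Here $\mcG^{-\gamma}$ is independent of $\bbH^\gamma$. The $\bbH^\gamma$-compensator of $\one_{\{0<F^\gamma\le s\wedge T\}}$ is therefore also its $\tilde\bbH^\gamma$-compensator, and the conditional law of $L^\gamma$ given $\mcG^{-\gamma}$ is its law. Both ``if'' statements follow from Theorem~\ref{thm:main}.

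For the converses, fix an offending unit $i$, let $\gamma=(i,1)$, and drop the index from $(\bbH^i,L^i,F^i)$. We take $\lambda=\psi=0$. For $u\in\mcU^f$ we then have $Z(u)\le e^{3^nT}\one_{\{\Pi=\emptyset\}}$, and both sides have mean one. So
\begin{equation}\label{eq:Z0}
Z(u)=e^{3^nT}\one_{\{\Pi=\emptyset\}}\quad\text{a.s.}
\end{equation}
All pathwise statements below refer to the event $\{\Pi=\emptyset\}$, on which failures are permanent.

\textbf{Step 2.} Suppose that $F$ is not totally inaccessible on $(0,T]$, so that $\Prob(0<F=\sigma\le T)>0$ for some $\bbH$-predictable $\sigma$. Replacing $\sigma$ by $T$ on $\{\sigma=0\}\cup\{\sigma>T\}$ keeps it predictable, so we may assume $0<\sigma\le T$. Let $\sigma_k<\sigma$ be stopping times that increase to $\sigma$.

We first announce $\sigma$ by a continuous process, an idea due to \'Emery~\cite{Emery}. Choose $\delta_k>0$ with $\Prob(\sigma-\sigma_k<\delta_k)\le2^{-k}$ and put
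\[
A_s:=1-\exp\Big(-\sum_k\min\{1,(s-\sigma_k)^+/\delta_k\}\Big).
\]
The sum is locally finite on $[0,\sigma)$. By the Borel--Cantelli lemma and monotone convergence, it a.s.\ tends to infinity as $s\uparrow\sigma$. After a change on a null set, $A$ is therefore adapted, continuous and non-decreasing, with $A_s<1$ for $s<\sigma$ and $A_s=1$ for $s\ge\sigma$.

Let every switch cost $1$, let $\Upsilon(x):=-b_i-\one_{\{a_i=-1\}}$, and let the only non-zero cycle reward be the continuous $\bbH$-adapted process
\[
g_\gamma(s):=2+A_s+\one_{\{F<\sigma\}}\frac{(A_s-A_F)^+}{1-A_F}.
\]
Then $\Upsilon$ is monotone in every unit, and Assumption~\ref{ass:data} holds with $\bar R=4$ and $\epsilon=1$.

A plan that does not open $\gamma$ has $R\le0$. A plan that opens $\gamma$ has $N+\xi^i_T\ge2$, and hence
\[
R\le G(\ell_\gamma),\qquad G(s):=g_\gamma(s)-2-\one_{\{F\le s\}}.
\]
The last term of $g_\gamma(s)$ is at most $\one_{\{F\le s\}}$, so $G\le1$. On $\{F=\sigma\}$ we have $G(s)=A_s-\one_{\{\sigma\le s\}}<1$ for all $s$. Since $\Prob^u(F=\sigma)=\Prob(F=\sigma)>0$, we conclude that $J(u)<1$ for every control.

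Now switch unit $i$ on at time $0$ and off at time $\sigma_k$. This is a control, and its reward is $G(\sigma_k)$. On $\{F<\sigma\}$ this tends to $1+1-1=1$, and on $\{F\ge\sigma\}$ it equals $A_{\sigma_k}$, which also tends to $1$. By bounded convergence $\sup J=1$, and the supremum is not attained. This proves (i), and the necessity of the first condition in (ii).

\textbf{Step 3.} Suppose that $L$ has an atom at $s\in(0,T]$. Then so has $M:=L\wedge F$. Put
\[
t^*:=T-s,\qquad\phi(t):=\Prob(M\le T-t),\qquad\phi^*:=\Prob(M<s),\qquad w(y):=\Prob(s-y<M<s).
\]
We have $\phi>\phi^*$ on $[0,t^*]$, and $\phi(t^*+y)=\phi^*-w(y)$ for $0<y\le s$. The function $w$ is non-decreasing and $w(0+)=0$. Define $f:=0$ on $[0,t^*]$ and
\[
f(t^*+y):=\frac yT+\frac1y\int_y^{2y}w(r)\,dr,\qquad0<y\le s.
\]
Then $f$ is continuous, $0\le f\le2$, and
\begin{equation}\label{eq:f}
f+\phi>\phi^*\quad\text{on }[0,T],\qquad f(t)+\phi(t)\to\phi^*\quad\text{as }t\downarrow t^*.
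\end{equation}

Let $c_{0,\ve_i}:=f$ and let every other switch cost $3$. Let all cycle rewards vanish, and put $\Upsilon(x):=b_i(2-\one_{\{a_i\ne0\}})$. Of any two consecutive switches at least one costs $3$, so Assumption~\ref{ass:data} holds.

The plan whose only intervention is $(t,\ve_i)$ earns $2-f(t)-\one_{\{M\le T-t\}}\ge-1$. The plan without interventions earns $0$, and every other finite plan earns at most $-1$. For $u\in\mcU^f$ and $o:=o_\gamma(u)$ we thus have, $\Prob^u$-a.s.,
\[
R(u)\le\one_{\{o\le T\}}\big(2-f(o)-\one_{\{M\le T-o\}}\big).
\]
By Lemma~\ref{lem:info}(c) and \eqref{eq:Z0}, the pair $(o,Z(u))$ is $\mcG^{-\gamma}$-measurable and hence independent of $M$. With \eqref{eq:f} and $2-\phi^*>0$ this gives
\[
J(u)\le\E\big[Z(u)\one_{\{o\le T\}}\big(2-f(o)-\phi(o)\big)\big]<2-\phi^*.
\]
Single interventions at deterministic dates $t\downarrow t^*$ approach this bound. So no control is optimal, and (ii) is proved.
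\end{proof}

\begin{rem}
If $F^i$ has an atom in $(0,T]$, deterministic data without cycle rewards already give the counterexample in (i). Repeat Step 3 with $M:=F$ and $\Upsilon(x):=b_i(2-\one_{\{a_i=-1\}})$, which is monotone in every unit.
\end{rem}

When only the two signals of a cycle are observed, the criterion can be read off from the joint law of the lag and the failure time.

\begin{prop}\label{prop:law}
Let $\bbH^i$ be the usual augmentation of the filtration generated by $\one_{\{L^i\le s\}}$ and $\one_{\{F^i\le s\}}$. Then $F^i$ is totally inaccessible on $(0,T]$ if and only if its conditional law given $L^i$ a.s.\ has no atom in $(0,T]$.
\end{prop}

\begin{proof}
We drop the index $i$. The conditional law has such an atom with positive probability if and only if
\begin{equation}\label{eq:atom}
\Prob(0<F=h(L)\le T)>0\quad\text{for some Borel function }h.
\end{equation}
Suppose \eqref{eq:atom} holds. Put $\sigma:=h(L)$ on $\{L<h(L)\}$ and $\sigma:=\infty$ elsewhere. This time is known at $L$ and, when finite, is strictly later than $L$, so it is predictable. Since $L<F$ on $\{L<\infty\}$, on the event in \eqref{eq:atom} the time $F$ equals either $\sigma$ or the constant $h(\infty)$. Hence $F$ is not totally inaccessible on $(0,T]$.

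Conversely, suppose that $\Prob(0<F=\sigma\le T)>0$ for a predictable time $\sigma$, announced by $(\sigma_k)$. The filtration is contained in the progressive enlargement of the constant filtration $\sigma(L)$ by $F$. Therefore $\sigma_k\wedge F=h_k(L)\wedge F$ a.s.\ for some Borel function $h_k$; see \cite[Ch.~VI]{Protter}. On $\{0<F=\sigma\le T\}$ we have $\sigma_k<F$, and so $F=\limsup_kh_k(L)$. This gives \eqref{eq:atom}.
\end{proof}

\begin{example}
Consider the renewal case with only the signals observed. Let each start attempt fail at once with some probability, in which case $F=0$ and $L=\infty$. Otherwise let the lag $L$ have any law on $[0,\infty)$, and let $F=L+W$, where the lifetime $W>0$ is independent of $L$ and has a continuous distribution function. By Theorem~\ref{thm:sharp} and Proposition~\ref{prop:law}, an optimal control exists for all data that satisfy Assumption~\ref{ass:data} and have $\Upsilon$ monotone in every unit. If instead $W$ has an atom at some $w>0$ with $\Prob(L+w\le T)>0$, then there are such data for which no control is optimal, however smooth the law of the lag may be.
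\end{example}

\begin{thebibliography}{99}

\bibitem{BC} J.~R. Baxter and R.~V. Chacon. Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete}, 40:169--181, 1977.

\bibitem{BTW} C.~Bayer, R.~Tempone, and L.~Wilkosz. Data-driven stochastic control of delayed air-conditioning systems. arXiv:2610.35811, 2026.

\bibitem{BHS} P.~Bergault, Y.~Hafsi, and L.~S\'anchez-Betancourt. Trading in CEXs and DEXs with priority fees and stochastic delays. arXiv:2602.10798, 2026.

\bibitem{Bremaud} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{BS} M.~J. Brennan and E.~S. Schwartz. Evaluating natural resource investments. \emph{J. Bus.}, 58:135--157, 1985.

\bibitem{BP} B.~Bruder and H.~Pham. Impulse control problem on finite horizon with execution delay. \emph{Stochastic Process. Appl.}, 119:1436--1469, 2009.

\bibitem{CS} \'A.~Cartea and L.~S\'anchez-Betancourt. Optimal execution with stochastic delay. \emph{Finance Stoch.}, 27:1--47, 2023.

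\bibitem{CIJ} S.~Christensen, A.~Irle, and S.~J\"urgens. Optimal multiple stopping with random waiting times. \emph{Sequential Anal.}, 32:297--318, 2013.

\bibitem{Dalang} R.~C. Dalang. Randomization in the two-armed bandit problem. \emph{Ann. Probab.}, 18:218--225, 1990.

\bibitem{DHP} B.~Djehiche, S.~Hamad\`ene, and A.~Popier. A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.}, 48:2751--2770, 2009.

\bibitem{EMS} G.~A. Edgar, A.~Millet, and L.~Sucheston. On compactness and optimality of stopping times. In \emph{Martingale Theory in Harmonic Analysis and Banach Spaces}, Lecture Notes in Math. 939. Springer, 1982.

\bibitem{ElK} N.~El~Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876. Springer, 1981.

\bibitem{Emery} M.~\'Emery. Une propri\'et\'e des temps pr\'evisibles. In \emph{S\'eminaire de Probabilit\'es XIV}, Lecture Notes in Math. 784. Springer, 1980.

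\bibitem{HH} S.~Hamad\`ene and I.~Hdhiri. Optimal stochastic impulse control problem with delay with actions decided at the execution time. arXiv:2601.15803, 2026.

\bibitem{HJ} S.~Hamad\`ene and M.~Jeanblanc. On the starting and stopping problem: application in reversible investments. \emph{Math. Oper. Res.}, 32:182--192, 2007.

\bibitem{Lempa} J.~Lempa. Optimal stopping with random exercise lag. \emph{Math. Methods Oper. Res.}, 75:273--286, 2012.

\bibitem{Mandelbaum} A.~Mandelbaum. Continuous multi-armed bandits and multiparameter processes. \emph{Ann. Probab.}, 15:1527--1556, 1987.

\bibitem{Martyr} R.~Martyr. Finite-horizon optimal multiple switching with signed switching costs. \emph{Math. Oper. Res.}, 41:1432--1447, 2016.

\bibitem{MM} G.~Mazziotto and A.~Millet. Stochastic control of two-parameter processes. Application: the two-armed bandit problem. \emph{Stochastics}, 22:251--288, 1987.

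\bibitem{OS} B.~{\O}ksendal and A.~Sulem. Optimal stochastic impulse control with delayed reaction. \emph{Appl. Math. Optim.}, 58:243--255, 2008.

\bibitem{PS} J.~Palczewski and {\L}.~Stettner. Finite horizon optimal stopping of time-discontinuous functionals with applications to impulse control with delay. \emph{SIAM J. Control Optim.}, 48:4874--4909, 2010.

\bibitem{PerDet} M.~Perninge. A limited-feedback approximation scheme for optimal switching problems with execution delays. arXiv:1605.00606, 2016.

\bibitem{Per} M.~Perninge. On the finite horizon optimal switching problem with random lag. arXiv:1808.08080, 2018.

\bibitem{Protter} P.~Protter. \emph{Stochastic Integration and Differential Equations}. Springer, 2nd edition, 2004.

\bibitem{Valadier} M.~Valadier. Young measures. In \emph{Methods of Nonconvex Analysis}, Lecture Notes in Math. 1446, pages 152--188. Springer, 1990.

\end{thebibliography}
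\end{document}
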